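\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem*{clm}{Claim}
\newtheorem*{fct}{Geometric ergodic theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Learning-Based Defense of Parallel Server Systems:\\ A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit approximate minimax-Q learning for a security game on parallel servers. The main theorem of Zhan and Jin (2025) asserts that this algorithm converges with probability one to a solution of the projected Bellman equation. The theorem is false as stated, so it cannot be proved at full strength. For every stabilizable system and every discount factor, under the behavior policy that they propose, we construct an admissible basis for which the equation has no solution. For a second basis the solution is unique, yet the weights diverge. We then prove convergence under three additional assumptions: a growth bound on the basis, a balance between even and odd learning rates, and stability of the mean dynamics. None of the three can simply be dropped. The proof is a variance estimate followed by the error bound for Euler's method, and it uses no theorem on stochastic approximation.
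\end{abstract}

\section{Introduction}

\subsection{Motivation}
A dispatcher that sends each job to the shortest of several queues can be misled by an attacker, and protecting every routing decision is expensive. Zhan and Jin \cite{ZJ}, building on \cite{XWJ}, treat this trade-off as a zero-sum Markov game. They propose to learn a defense by approximate minimax-Q (AMQ) learning, which uses a linear approximation of the value function. Their main theorem asserts that the weights converge with probability one (w.p.1) to a solution $w^*$ of the projected Bellman equation.

We set out to simplify the proof of this theorem, but the statement does not hold. The argument in \cite[Sec.~III-C]{ZJ} writes the mean update as a difference of two maps, with Lipschitz constants $\gamma$ (the discount factor) and $1$. It then concludes that
\[
\tfrac{d}{dt}\|w-w^*\|_\infty\le(\gamma-1)\|w-w^*\|_\infty .
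\]
The two Lipschitz bounds give only the coefficient $\gamma+1$, and the existence of $w^*$ is presupposed. We show that this gap cannot be closed, and we give a short proof of a corrected statement.

\subsection{Related work}
For finite games, minimax-Q learning is due to Littman \cite{Littman}, and its convergence to Szepesv\'ari and Littman \cite{SL}. For linear approximation, divergence has been known since the examples of Baird \cite{Baird} and of Tsitsiklis and Van Roy \cite{TVR}. De Farias and Van Roy \cite{dFVR} showed that a projected Bellman equation may have no solution; see \cite{LL,MM} for recent accounts. Our counterexample uses the mechanism of these classical examples: the update bootstraps from a large feature value that is rarely sampled. We realize it within the assumptions of \cite{ZJ}. Our sufficient conditions for stability adapt the condition of Melo, Meyn and Ribeiro \cite{MMR} and the aggregation argument of \cite{TVR}.

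For stochastic approximation with Markov noise, the usual tool is the ordinary differential equation (ODE) method; \cite{ZJ} invokes a theorem of this kind from \cite{BMP}. The results closest to our corrected theorem are those of Borkar et al.\ \cite{BCDKM} and of Liu, Chen and Zhang \cite{LCZ}. Both treat general state spaces, require regularly varying learning rates, and first prove boundedness of the iterates through a rescaled ODE. The former relies on Poisson's equation and martingales. The latter adds an Arzel\`a--Ascoli argument, and in its drift-based version it uses the same growth condition on the noise as we do. For the usual learning rates, our conclusion is therefore of a known type, and what we contribute is the direct proof.

Several ingredients of that proof come from earlier work. Grouping iterations by accumulated learning rate is classical \cite{BT,KY} and is refined in \cite{QXLZ}. Measuring errors relative to the size of the iterate is the idea of Borkar and Meyn \cite{BM}. Occupation measures of Markov noise are used in \cite{Borkar}.

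\subsection{Our contributions}
The simplification comes from the countability of the state space. A variance estimate and Scheff\'e's argument show that the empirical law of a block of iterations converges in a weighted $\ell^1$ norm. This averages the update for all weight vectors at once. Each block is then an Euler step of the mean ODE, and a single inequality gives both boundedness and convergence. We need no Poisson equation, martingale theorem, rescaled ODE or compactness argument. The only substantial outside result is the geometric ergodic theorem for Markov chains.

Our results are:
\begin{enumerate}
\item a disproof of \cite[Thm.~1]{ZJ} (Theorem~\ref{thm_false});
\item a short proof of convergence under three added assumptions (Theorem~\ref{thm_true});
\item sufficient conditions for the added assumptions, and examples showing that none of them can be dropped.
\end{enumerate}

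Section~\ref{sec_model} recalls the model and the algorithm. Section~\ref{sec_conv} proves the two theorems. Section~\ref{sec_valid} examines the added assumptions, and Section~\ref{sec_end} concludes.

\section{Model and Algorithm}\label{sec_model}
This section restates the setting of \cite{ZJ} and introduces the added assumptions. We write $|\cdot|$ for the Euclidean norm and $C$ for a finite constant that may change from line to line.

\subsection{System and players}
Jobs arrive at rate $\lambda>0$ to $m$ exponential servers with rates $\mu_i>0$. Put $M=\sum_i\mu_i$. The state $x\in\mathbb Z_{\ge0}^m$ lists the queue lengths. The attacker chooses $a\in\{0,1\}$ and the defender chooses $b\in\{0,1\}$, at cost rates $c_1,c_2>0$. An arriving job joins a longest queue if $(a,b)=(1,0)$ and a shortest queue otherwise, with uniform tie-breaking.

\begin{asm}\label{a1}
$\lambda<M$.
\end{asm}

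\subsection{Security game}
The game is played at the jump times of the system. The total jump rate is $\Lambda(x)=\lambda+\sum_{i:x_i>0}\mu_i$. The next jump is an arrival with probability $\lambda/\Lambda(x)$, and a departure from a nonempty queue $i$ with probability $\mu_i/\Lambda(x)$. This defines the transition law $p(y|x,a,b)$. The discount factor is $\gamma\in(0,1)$, and the attacker's reward is
\[
r(x,a,b)=\frac{\|x\|_1-c_1a+c_2b}{\Lambda(x)}.
\]
For a $2\times2$ matrix $G$, let $\val G=\min_\sigma\max_a\sum_b\sigma(b)G(a,b)$, where $\sigma$ ranges over the probability vectors. Clearly
\begin{equation}\label{eq_val}
|\val G-\val G'|\le\max_{a,b}|G(a,b)-G'(a,b)|.
\end{equation}
The minimax Bellman operator is
\[
(\mathbf TQ)(x,a,b)=r(x,a,b)+\gamma\sum_yp(y|x,a,b)\val Q(y,\cdot,\cdot).
\]

During learning, the two actions are drawn independently from behavior policies $\alpha(\cdot|x)$ and $\beta(\cdot|x)$. Let $P$ be the transition matrix of the resulting chain $(x_k)$, and write $z_k=(x_k,a_k,b_k,x_{k+1})$. Assumption~\ref{a3} below provides an invariant law $\pi$. We use the same letter for the law
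\[
\pi(z)=\pi(x)\alpha(a|x)\beta(b|x)p(y|x,a,b)
\]
on the countable set of possible transitions $z=(x,a,b,y)$.

\subsection{Function approximation}
Let $\phi=(\phi_{i,j})_{i\le m,\,j\le d}$ be a vector of linearly independent functions of $(x,a,b)$, and let $Q_w=\phi^\top w$.

\begin{asm}\label{a2}
For each $i$, $0\le\sum_j\phi_{i,j}\le e^{x_i}$. Moreover, $\|\partial\phi/\partial x\|_1<\|\phi\|_1$ whenever $|x|$ is sufficiently large.
\end{asm}

Put $\Sigma=\E_\pi[\phi\phi^\top]$ and $\mathbf PQ=\phi^\top\Sigma^{-1}\E_\pi[\phi Q]$. The projected Bellman equation is
\begin{equation}\label{eq_pbe}
Q_w=\mathbf P\mathbf TQ_w.
\end{equation}

\subsection{Learning algorithm}
Given deterministic learning rates $\eta_k\ge0$, the AMQ algorithm is
\begin{equation}\label{eq_amq}
w_{k+1}=w_k+\eta_kH(w_k,z_k),
\end{equation}
where
\[
H(w,z)=\phi(x,a,b)\big(r(x,a,b)+\gamma\val Q_w(y,\cdot,\cdot)-Q_w(x,a,b)\big).
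\]
The mean update is $h(w)=\E_\pi H(w,z)$. Since $\mathbf P\mathbf TQ_w-Q_w=\phi^\top\Sigma^{-1}h(w)$, the solutions of \eqref{eq_pbe} are exactly the zeros of $h$.

\begin{asm}\label{a3}
All $\alpha(a|x)$ and $\beta(b|x)$ are positive. For some $\nu,c,D>0$, the function $V(x)=\sum_ie^{\nu x_i}$ satisfies $\mathcal LV\le-cV+D$, where $\mathcal LV=\Lambda\cdot(PV-V)$ is the generator.
\end{asm}

\begin{asm}\label{a4}
$\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.
\end{asm}

Every state leads to $0$ by departures, and $0$ leads to every state by correctly routed arrivals followed by departures. Thus $P$ is irreducible. (The same paths show that the almost-everywhere positivity required in \cite{ZJ} is equivalent to ours.) The chain has period two, because each jump changes $\|x\|_1$ by one. Since $\lambda\le\Lambda\le\lambda+M$, Assumption~\ref{a3} gives
\begin{equation}\label{eq_drift}
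PV\le\varrho V+D/\lambda\qquad\text{for some }\varrho\in(0,1).
\end{equation}
Hence $\sup_k\E V(x_k)<\infty$. By the Foster--Lyapunov criterion, $\pi$ exists, has full support, and satisfies $\pi(V)<\infty$.

The behavior pair proposed in \cite{ZJ} is
\begin{equation}\label{eq_pair}
\alpha(1|x)=C_0e^{-\|x\|_1/2},\qquad \beta(0|x)=e^{-\|x\|_1/2}\ \ (x\ne0),\qquad\beta(0|0)=\tfrac12,
\end{equation}
with $0<C_0<\min\{1,M/\lambda-1\}$. We verify Assumption~\ref{a3} for it in the Appendix. The statement under examination is the following.

\begin{clm}[{\cite[Thm.~1]{ZJ}}]
Under Assumptions~\ref{a1}--\ref{a4}, for all $w_0$ and $x_0$, the iterates \eqref{eq_amq} converge w.p.1 to a solution of \eqref{eq_pbe}.
\end{clm}

The next three assumptions do not appear in \cite{ZJ}.

\begin{asm}[Growth]\label{a5}
$|\phi(x,a,b)|^4\le CV(x)$ for all $x,a,b$.
\end{asm}

\begin{asm}[Balance]\label{a6}
The series $\sum_k(-1)^k\eta_k$ converges.
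\end{asm}

Assumption~\ref{a5} holds for every basis of polynomial growth. For nonnegative bases it also follows from Assumption~\ref{a2} when $\nu\ge4$. Assumption~\ref{a6} holds whenever $\eta_k$ decreases to zero.

We have $|r|\le CV^{1/4}$, and $V(y)\le e^\nu V(x)$ along every transition. So Assumption~\ref{a5} and \eqref{eq_val} give, with $L(z)=C\sqrt{V(x)}$,
\begin{equation}\label{eq_lip}
|H(w,z)|\le L(z)(1+|w|),\qquad|H(w,z)-H(w',z)|\le L(z)|w-w'|.
\end{equation}
The map $h$ obeys the same bounds with the constant $\ell=\pi(L)+1$. Therefore the ODE $\dot w=h(w)$ has a global flow $\Psi_t$.

\begin{asm}[Stability]\label{a7}
There is a vector $w^*$ such that
\[
\lim_{t\to\infty}\ \sup_w\frac{|\Psi_t(w)-w^*|}{1+|w|}=0.
\]
\end{asm}

Assumption~\ref{a7} is implied by global exponential stability, which is what the faulty step in \cite{ZJ} was meant to establish. Proposition~\ref{prp_stable} gives conditions for it in terms of the basis.

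\section{Convergence Analysis}\label{sec_conv}
The first theorem refutes the Claim, and the second replaces it.

\begin{thm}\label{thm_false}
Fix any system satisfying Assumption~\ref{a1}, any $\gamma\in(0,1)$ and $d\ge1$, and the behavior pair \eqref{eq_pair}. There are two bounded bases satisfying Assumption~\ref{a2} such that:
\begin{enumerate}
\item for the first, \eqref{eq_pbe} has no solution;
\item for the second, \eqref{eq_pbe} has exactly one solution, but no sample path of \eqref{eq_amq} converges to it if $w_0=0$ and all $\eta_k\le1$.
\end{enumerate}
In particular, the Claim fails with $\eta_k=1/(k+1)$.
\end{thm}

\begin{thm}\label{thm_true}
For any finite linearly independent basis, under Assumptions~\ref{a3}--\ref{a7}, the vector $w^*$ is the unique solution of \eqref{eq_pbe}. For all $w_0$ and $x_0$, the iterates \eqref{eq_amq} satisfy $w_k\to w^*$ w.p.1.
\end{thm}

Section~\ref{sub_false} proves Theorem~\ref{thm_false}. For Theorem~\ref{thm_true}, we show that averages over blocks of iterations converge (Lemma~\ref{lmm_avg}) and deduce that each block is an Euler step (Lemma~\ref{lmm_euler}). Section~\ref{sub_true} then compares these steps with the flow.

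\subsection{Proof of Theorem \ref{thm_false}}\label{sub_false}
Let $q=\lambda/(\lambda+M)$ and $\varepsilon=\gamma q/6$. Choose an integer $N\ge\max\{md,c_1+1\}$ so large that
\[
1-\alpha(0|x)\beta(1|x)\le\varepsilon^2\qquad\text{on }F=\{x:\|x\|_1\ge N\}.
\]
On $F$ we have $r\ge1/(\lambda+M)$. Number the basis functions from $1$ to $md$, and set
\[
\phi_1=\1_F(x)\,g(a,b),\qquad\phi_j=\1\{\|x\|_1=j-2\}\quad(2\le j\le md).
\]
The two bases use the following two choices of $g$, shown with the value of $sg$ for $s\in\mathbb R$:
\begin{align*}
g_1&=\varepsilon+(1-\varepsilon)a,&\val(sg_1)&=\max\{s,\varepsilon s\},\\
g_2&=\varepsilon+(1-\varepsilon)\1\{a=b\},&\val(sg_2)&=(1+\varepsilon)s/2.
\end{align*}
The $\phi_j$ have disjoint nonempty supports and values in $[0,1]$. They extend smoothly to real $x$ by interpolation in $x_1+\dots+x_m$. For $|x|\ge N+1$, the vector $\phi$ is nonzero and constant in $x$. Hence the functions are linearly independent and satisfy Assumption~\ref{a2}.

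Let $s$ be the first coordinate of $w$. The first coordinate $H_1$ of $H$ vanishes unless $x\in F$. If $x\in F$, then $\|y\|_1\ge N-1$, so $\phi_j(y)=0$ for $j\ge2$, and
\begin{equation}\label{eq_H1}
H_1(w,z)=g\,r+\gamma\,g\,\1_F(y)\val(sg)-g^2s.
\end{equation}
The probability $p_x$ that $y\in F$ does not depend on the actions, and $p_x\ge q$. Therefore
\begin{equation}\label{eq_cond}
\E[H_1|x]=\E[gr|x]+\gamma p_x\E[g|x]\val(sg)-s\,\E[g^2|x].
\end{equation}
Both choices satisfy $\varepsilon\le g\le1$ and $g(0,1)=\varepsilon$, so $\E[g^2|x]\le2\varepsilon^2$. For $s\ge0$ both satisfy $\val(sg)\ge s/2$, so the middle term is at least $\gamma q\varepsilon s/2=3\varepsilon^2s$. Averaging over $x$ gives
\begin{equation}\label{eq_pos}
h_1(w)\ge\pi(F)\Big(\frac{\varepsilon}{\lambda+M}+\varepsilon^2s\Big)>0\qquad(s\ge0).
\end{equation}

\emph{First basis.} For $s<0$, the last two terms of \eqref{eq_cond} add up to $|s|\,\E[g(g-\gamma p_x\varepsilon)|x]\ge0$. Thus $h_1>0$ everywhere, and \eqref{eq_pbe} has no solution.

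\emph{Second basis.} Now $h_1$ is an affine function of $s$. By \eqref{eq_pos}, it has exactly one zero $s^*$, and $s^*<0$. For $j\ge2$, the equation $h_j(w)=0$ says that the $j$th coordinate of $w$ equals
\[
\E_\pi\big[r+\gamma\val Q_w(y,\cdot,\cdot)\,\big|\,\|x\|_1=j-2\big].
\]
Here $y\notin F$, so these equations do not involve $s$. They are the fixed-point equations of a $\gamma$-contraction in the maximum norm. Hence \eqref{eq_pbe} has exactly one solution.

Finally, suppose $s_k\ge0$ and $\eta_k\le1$. If $x_k\notin F$, then $s_{k+1}=s_k$. Otherwise \eqref{eq_H1} gives $s_{k+1}\ge(1-\eta_kg^2)s_k\ge0$. So every path started at $s_0=0$ stays nonnegative and cannot converge to $s^*$. \hfill$\square$

\smallskip
\emph{Remark.} The counterexample is insensitive to the following points of interpretation in \cite{ZJ}.
\begin{enumerate}
\item The operator $\mathbf T$ printed there has the minimax outside the sum over $y$, whereas the algorithm and the proof use our form. The two agree on our bases, because the law of $\|y\|_1$ does not depend on the actions.
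\item Our estimates hold state by state. They remain valid if $\mathbf P$ is weighted by the continuous-time invariant law.
\item The generator printed there reads $\Lambda PV-V$. The drift condition holds for this expression as well when $(\lambda+M)e^\nu<1$, and Theorem~\ref{thm_false} includes such rates.
\item The proof in \cite{ZJ} multiplies $\phi$ by a small constant. This leaves its span unchanged and amounts to reducing the learning rates, so both conclusions persist.
\end{enumerate}

\subsection{Geometric ergodicity and block averages}
We use the following standard result.

\begin{fct}[{\cite[Thms.~15.0.1 and 16.0.1]{MT}}]
Let $R$ be an irreducible aperiodic transition matrix on a countable set. Let $U\ge1$ have finite sublevel sets and satisfy $RU\le\varrho U+C$ with $\varrho<1$. Then $R$ has a unique invariant law $\pi_R$, and there are $C'<\infty$ and $\theta\in(0,1)$ such that $|R^jf(x)-\pi_R(f)|\le C'\theta^jU(x)$ for all $j$, $x$ and $|f|\le U$.
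\end{fct}

Take $U=\sqrt V$. By \eqref{eq_drift} and Jensen's inequality, $P^2U\le\varrho U+C$. So the theorem applies to $P^2$ on each of the two parity classes of $\|x\|_1$.

Fix $\tau\in(0,1]$. Put $k_0=0$, and let $k_{n+1}$ be the least integer for which the block $I_n=\{k_n,\dots,k_{n+1}-1\}$ satisfies $\sum_{k\in I_n}\eta_k\ge\tau$. These deterministic blocks are finite by Assumption~\ref{a4}, and $\sum_{k\in I_n}\eta_k\to\tau$. Define
\[
\hat\pi_n(z)=\frac1\tau\sum_{k\in I_n}\eta_k\1\{z_k=z\}.
\]

\begin{lmm}\label{lmm_avg}
Under Assumptions~\ref{a3}--\ref{a6}, w.p.1,
\[
e_n:=\sum_zL(z)\,|\hat\pi_n(z)-\pi(z)|\to0.
\]
\end{lmm}

\begin{proof}
Let $\pi_k$ be $\pi$ conditioned on the event that $\|x\|_1$ has the parity of $\|x_0\|_1+k$. Fix $f$ with $|f(z)|\le CU(x)$, and put $\xi_k=f(z_k)-\pi_k(f)$ and $\bar f(x)=\E_\pi[f|x]$. For $k>j$,
\[
\E[f(z_k)|z_0,\dots,z_j]=P^{k-j-1}\bar f(x_{j+1}).
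\]
Apply the ergodic theorem to $\bar f$ or to $P\bar f$, according to the parity of $k-j-1$. Since $U(x_{j+1})\le CU(x_j)$, we obtain, for some $\theta\in(0,1)$,
\[
\big|\E[\xi_k|z_0,\dots,z_j]\big|\le C\theta^{k-j}U(x_j).
\]
Also $|\xi_j|\le CU(x_j)$ and $\sup_j\E U(x_j)^2<\infty$. Hence $|\E\xi_j\xi_k|\le C\theta^{|k-j|}$ for all $j,k$. Using $2\eta_j\eta_k\le\eta_j^2+\eta_k^2$, we get
\[
\E\sum_n\Big(\sum_{k\in I_n}\eta_k\xi_k\Big)^2\le C\sum_{j,k}\eta_j\eta_k\theta^{|k-j|}\le C\sum_k\eta_k^2<\infty.
\]
So $\sum_{k\in I_n}\eta_k\xi_k\to0$ w.p.1. Next, $\pi=(\pi_0+\pi_1)/2$ gives
\[
\pi_k(f)=\pi(f)+(-1)^k\big(\pi_0(f)-\pi(f)\big),
\]
and $\sum_{k\in I_n}(-1)^k\eta_k\to0$ by Assumption~\ref{a6}. It follows that $\hat\pi_n(f)\to\pi(f)$ w.p.1.

Apply this to $L$ and to the countably many indicators of single transitions. As in Scheff\'e's lemma,
\[
e_n=\hat\pi_n(L)-\pi(L)+2\sum_zL(z)\big(\pi(z)-\hat\pi_n(z)\big)^+,
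\]
and the last sum tends to zero by dominated convergence.
\end{proof}

\subsection{Blocks as Euler steps}
Write $W_n=w_{k_n}$ and $K=\ell^2e^\ell+1$. The constant $K$ does not depend on $\tau$.

\begin{lmm}\label{lmm_euler}
Under Assumptions~\ref{a3}--\ref{a6}, w.p.1, for all large $n$,
\begin{align}
|w_k-W_n|&\le K\tau(1+|W_n|)\qquad(k_n\le k\le k_{n+1}),\label{eq_move}\\
|W_{n+1}-W_n-\tau h(W_n)|&\le K\tau^2(1+|W_n|).\label{eq_euler}
\end{align}
Inequality \eqref{eq_euler} also holds with $(W_n,W_{n+1})$ replaced by $(w,\Psi_\tau(w))$, for every $w$.
\end{lmm}

\begin{proof}
By Lemma~\ref{lmm_avg}, eventually $e_n\le\tau$, and then $\sum_{k\in I_n}\eta_kL(z_k)\le\ell\tau$. By \eqref{eq_lip}, step $k$ multiplies $1+|w_k|$ by at most $1+\eta_kL(z_k)$. Thus $1+|w_k|\le e^\ell(1+|W_n|)$ throughout the block. Summing the increments gives
\[
|w_k-W_n|\le\ell e^\ell\tau(1+|W_n|),
\]
which implies \eqref{eq_move}. Next,
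\[
W_{n+1}-W_n-\tau h(W_n)=\sum_{k\in I_n}\eta_k\big(H(w_k,z_k)-H(W_n,z_k)\big)+\tau\sum_z\big(\hat\pi_n(z)-\pi(z)\big)H(W_n,z).
\]
By \eqref{eq_lip}, the right side has norm at most $(\ell^2e^\ell\tau^2+\tau e_n)(1+|W_n|)$, which proves \eqref{eq_euler}.

For the flow, $1+|\Psi_t(w)|\le e^{\ell t}(1+|w|)$ gives $|\Psi_t(w)-w|\le\ell e^\ell\tau(1+|w|)$ for $t\le\tau$. Now integrate $h(\Psi_t(w))-h(w)$ over $[0,\tau]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_true}}\label{sub_true}
Every trajectory of the ODE tends to $w^*$. Hence $\Psi_s(w^*)=\lim_{t\to\infty}\Psi_{s+t}(0)=w^*$ for all $s\ge0$, and there is no other equilibrium. So $w^*$ is the unique solution of \eqref{eq_pbe}.

Fix $\delta\in(0,1/4]$. By Assumption~\ref{a7}, choose $T>0$ with
\begin{equation}\label{eq_T}
|\Psi_T(w)-w^*|\le\delta(1+|w|)\qquad\text{for all }w.
\end{equation}
Choose an integer $J$ so large that $\tau=T/J$ satisfies $K\tau\le\delta$ and $2\tau e^{2KT}\le\delta$. Work on the event of Lemma~\ref{lmm_euler} for this $\tau$, with $n$ large.

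For $0\le j\le J$, put $u_j=\Psi_{j\tau}(W_n)$ and $d_j=|W_{n+j}-u_j|$. By \eqref{eq_move} and the growth bound for the flow, both $1+|W_{n+j}|$ and $1+|u_j|$ are at most $e^{KT}(1+|W_n|)$. Both sequences satisfy \eqref{eq_euler}, and $h$ is $K$-Lipschitz. Therefore
\[
d_0=0,\qquad d_{j+1}\le(1+K\tau)d_j+2K\tau^2e^{KT}(1+|W_n|).
\]
Summing the geometric series gives $d_J\le2\tau e^{2KT}(1+|W_n|)\le\delta(1+|W_n|)$. With \eqref{eq_T} and $A=1+|w^*|$, we obtain
\[
|W_{n+J}-w^*|\le2\delta(1+|W_n|)\le\tfrac12|W_n-w^*|+2\delta A.
\]
Iterating along each residue class modulo $J$ yields $\limsup_n|W_n-w^*|\le4\delta A$. In particular $\limsup_n(1+|W_n|)\le2A$, so \eqref{eq_move} gives
\[
\limsup_k|w_k-w^*|\le6\delta A\qquad\text{w.p.1}.
\]
Let $\delta\to0$ along a sequence. \hfill$\square$

\section{Validation of the Added Assumptions}\label{sec_valid}
We first give conditions under which Assumption~\ref{a7} holds. We then show that convergence can fail when any one of Assumptions~\ref{a5}--\ref{a7} is removed and the other six assumptions are kept.

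\subsection{Sufficient conditions for stability}
Let $\bar Q_u(x)=\max_{a,b}|Q_u(x,a,b)|$, let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm, and put
\[
\gamma_0=\min_{|u|=1}\frac{\|Q_u\|_\pi}{\|\bar Q_u\|_\pi}.
\]
Under Assumptions~\ref{a3} and~\ref{a5}, linear independence gives $\gamma_0>0$. Moreover $\gamma_0^2\ge\inf_{x,a,b}\alpha(a|x)\beta(b|x)$.

\begin{prp}\label{prp_stable}
Under Assumptions~\ref{a3} and~\ref{a5}, each of the following implies Assumption~\ref{a7}:
\begin{enumerate}
\item $\gamma<\gamma_0$;
\item the basis consists of indicators of disjoint sets $S_i$ of triples $(x,a,b)$, and $\gamma\in(0,1)$ is arbitrary.
\end{enumerate}
\end{prp}

\begin{proof}
We first show that $G(w)=w+sh(w)$ is a contraction for some $s>0$ and some norm. Put $u=w-w'$.

In case 1, the state $y$ has law $\pi$. By \eqref{eq_val} and the Cauchy--Schwarz inequality,
\[
u^\top\big(h(w)-h(w')\big)\le\gamma\|Q_u\|_\pi\|\bar Q_u\|_\pi-\|Q_u\|_\pi^2\le-(1-\gamma/\gamma_0)\,u^\top\Sigma u\le-\kappa|u|^2
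\]
for some $\kappa>0$. Hence $|G(w)-G(w')|^2\le(1-2s\kappa+s^2\ell^2)|u|^2$, and any small $s$ works.

In case 2, $h_i(w)=\pi(S_i)\big(\E_\pi[r+\gamma\val Q_w(y,\cdot,\cdot)|S_i]-w_i\big)$. With $s=1$, the map $G$ contracts the maximum norm by the factor $1-(1-\gamma)\min_i\pi(S_i)$.

In either case, let $\zeta<1$ be the contraction factor and $w^*$ the fixed point. The function $v(t)=\Psi_{st}(w)-w^*$ solves $\dot v=-v+G(w^*+v)-G(w^*)$. In the contracted norm,
\[
e^t\|v(t)\|\le\|v(0)\|+\zeta\int_0^te^{t'}\|v(t')\|\,dt'.
\]
Gronwall's inequality gives $\|v(t)\|\le e^{-(1-\zeta)t}\|v(0)\|$, which implies Assumption~\ref{a7}.
\end{proof}

For nonincreasing learning rates, the Claim is therefore true for every polynomial basis when $\gamma<\gamma_0$, and for every aggregation basis at every discount factor.

\subsection{Stability cannot be dropped}
With $\eta_k=1/(k+1)$, both examples of Theorem~\ref{thm_false} satisfy Assumptions~\ref{a1}--\ref{a6}. In fact, from $w_0=0$ their weights tend to infinity w.p.1.

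To see this, note from \eqref{eq_H1} that the first weight $s_k\ge0$ follows the AMQ algorithm for the one-element basis $\phi_1$. By \eqref{eq_pos}, its mean update is at least $\kappa(1+s)$ on $s\ge0$, for some $\kappa\in(0,1]$. Apply Lemma~\ref{lmm_euler} to this scalar recursion with $\tau=\kappa/(2K)$. Eventually $1+W_{n+1}\ge(1+\kappa\tau/2)(1+W_n)$, and $1+s_k\ge(1+W_n)/2$ for $k\in I_n$. Hence $s_k\to\infty$.

\subsection{Balance cannot be dropped}
In this subsection and the next, $m=d=1$, $\lambda=1$, $c_1=c_2=1/4$, and both behavior policies are uniform. For $x\ge1$ we have $\mathcal LV=(e^\nu-1)(1-\mu_1e^{-\nu})V$. So Assumption~\ref{a3} holds for every $\nu\in(0,\log\mu_1)$. We write $r_k=r(x_k,a_k,b_k)$.

Take $\mu_1=9$, $\phi\equiv1$ and $x_0=1$. Let $\eta_k=1/(k+1)$ for even $k$ and $\eta_k=1/(k+1)^2$ for odd $k$. Then $\pi(x)=\frac49\Lambda(x)9^{-x}$ and $h(w)=1/16-(1-\gamma)w$. All assumptions except Assumption~\ref{a6} hold, and $(1-\gamma)w^*=1/16$.

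At even times the queue is nonempty, so $r_k\ge3/40$. At all times $r_k\ge-1/4$. Hence $v_k=(3/40-(1-\gamma)w_k)^+$ satisfies
\[
v_{k+1}\le\big(1-(1-\gamma)\eta_k\big)v_k+(k+1)^{-2}.
\]
Since $\sum_k\eta_k=\infty$, it follows that $v_k\to0$. On every path, $\liminf_k(1-\gamma)w_k\ge3/40>1/16$.

\subsection{The growth exponent cannot be lowered}
Take $\mu_1=e^\sigma$ with $1<\sigma<2$, and let $\phi=e^{x/2}$, $x_0=0$ and $\eta_k=(k+1)^{-1/\sigma}$. For $x\ge1$, $\pi(x)$ is proportional to $e^{-\sigma x}$. Thus $\Sigma$ is finite and
\[
h(w)=\E_\pi[\phi(x)x/\Lambda(x)]-\big(\Sigma-\gamma\E_\pi[\phi(x)\phi(y)]\big)w.
\]
The intercept is positive, and the slope is negative by the Cauchy--Schwarz inequality. So all assumptions except Assumption~\ref{a5} hold, and $w^*>0$.

For $j\ge2$, let $n_j=\lceil\sigma^{-1}\log j\rceil$. By the gambler's ruin formula, the $j$th excursion from $0$ reaches $n_j$ with probability
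\[
\frac{e^\sigma-1}{e^{\sigma n_j}-1}\ge\frac{e^{-\sigma}}{j}.
\]
The excursions are independent, so w.p.1 this happens for infinitely many $j$. By the strong law of large numbers, the $j$th excursion ends by time $O(j)$. At the peak times $k$ of these excursions, therefore, $x_k\to\infty$ and $\eta_ke^{x_k}$ is bounded away from zero. At such a time $x_{k+1}=x_k-1$, so
\[
w_{k+1}-w_k=\eta_ke^{x_k}\big(e^{-x_k/2}r_k-(1-\gamma e^{-1/2})w_k\big).
\]
If $w_k\to w^*>0$, these increments would not tend to zero, a contradiction. So convergence to $w^*$ has probability zero.

Here $\phi^{2\nu}=V$, and $2\nu$ can be made arbitrarily close to $4$. The exponent $4$ in Assumption~\ref{a5} is therefore optimal.

\section{Concluding Remarks}\label{sec_end}
Ergodicity of the queues lets the AMQ algorithm track its mean ODE, but it does not make that ODE stable. This is the main reason why the theorem of \cite{ZJ} fails. With stability, a growth bound and balanced learning rates, convergence follows from one variance estimate and a deterministic comparison.

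Our examples do not contradict the simulations in \cite{ZJ}, which use particular polynomial bases. Once linearly dependent members are removed from those bases, Theorem~\ref{thm_true} covers them for $\gamma<\gamma_0$. We have not determined whether they satisfy Assumption~\ref{a7} at the value $\gamma=0.9$ used there.

\appendix
The following lemma shows that the behavior pair in Theorem~\ref{thm_false} is admissible. It is also stated in \cite{ZJ}; we give an independent proof.

\begin{lmm}
Under Assumption~\ref{a1}, the pair \eqref{eq_pair} satisfies Assumption~\ref{a3}.
\end{lmm}

\begin{proof}
Positivity is clear. Choose $\nu>0$ with $\lambda e^\nu<M$. Put $S(x)=\sum_i\mu_ie^{\nu x_i}$, $\mu_*=\min_i\mu_i$ and $\omega(x)=\alpha(1|x)\beta(0|x)$. Then
\[
\mathcal LV=\lambda(e^\nu-1)\big((1-\omega)e^{\nu\min_ix_i}+\omega e^{\nu\max_ix_i}\big)-(1-e^{-\nu})\sum_{i:x_i>0}\mu_ie^{\nu x_i}.
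\]
We have $e^{\nu\min_ix_i}\le S/M$ and $e^{\nu\max_ix_i}\le S/\mu_*$, and the last sum is at least $S-M$. Hence
\[
\frac{\mathcal LV}{1-e^{-\nu}}\le\Big(\frac{\lambda e^\nu}{M}+\frac{\lambda e^\nu\omega}{\mu_*}-1\Big)S+M.
\]
Since $\omega(x)\to0$ as $\|x\|_1\to\infty$, the coefficient of $S$ is below a negative constant outside a finite set. The inequality $S\ge\mu_*V$ completes the proof.
\end{proof}

\end{document}
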